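\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{\textbf{Constant versus Time-Varying Prevention\\ in a Multi-Group Macroeconomic-Epidemiological Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when varying prevention over time can beat the herd immunity threshold. The setting is a SIS economy with $n$ interacting groups, in which a tax on the healthy pays for prevention and capped treatment. Unit costs are constant, protecting a worker costs no more than the worker produces, and the planner minimizes the long run average loss of consumption. Our main result is that, with reciprocal contacts and equal recovery rates, the average exposure to infection under any plan lies in the closed convex hull of the constant exposures with reproduction number at most one. Under these two assumptions, constant prevention is globally optimal if the contact matrix has no negative eigenvalue, or if each group sustains the disease on its own. If the matrix has a single positive eigenvalue, the optimum is approached by alternating at most two all-or-nothing campaigns. Conversely, if $\cR_0>1$ and recovery rates differ, or reciprocity fails, or an eigenvalue is negative, some periodic plan eradicates the disease with average coverage below $1-1/\cR_0$ in every group. For arbitrary recovery rates, the cheapest constant eradication policy costs at most twice the optimum under reciprocal contacts, and at most $n$ times the optimum in general. Both factors are sharp.
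\end{abstract}

\section{Introduction}

A disease that confers no immunity has to be kept out indefinitely, so prevention is a permanent charge on the public budget. The size of this charge is normally read off the reproduction number. A homogeneous population needs a coverage of $1-1/\cR_0$, and in a heterogeneous one we look for the cheapest constant allocation that brings the reproduction number down to one (Cairns, 1989; Hill and Longini, 2003; Delmas et al., 2021). Actual programs, however, come in campaigns that move among regions and risk groups. With a single group only the time average of exposure matters, as is known from pulse vaccination (Shulgin et al., 1998). With several groups the timing matters too (Browne et al., 2015), and it is not clear when the constant calculation gives the true minimum. Economic epidemiology meets a related obstacle: the planner's problem is not convex, so first order conditions do not by themselves certify optimality (Goldman and Lightwood, 2002; Gersovitz and Hammer, 2004). La Torre et al. (2019) let health policy be financed by a tax on the income of the healthy, and find in a one-group model that eradication by prevention calls for a permanently positive tax. We ask what this permanent burden is in a population with any number of groups, when prevention and treatment can be combined and timed freely.

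We work with a multi-group susceptible-infected-susceptible (SIS) model with constant unit costs, and measure social cost by the long run average loss of consumption. Provided that protecting a worker costs no more than the worker produces, the budget constraint reduces the planner's problem to a question about exposure, the share of each group that is healthy and unprotected: which time averages of exposure are compatible with eradication? Our main result, Proposition \ref{p:hull}, concerns reciprocal contacts and equal recovery rates. It states that all such averages lie in the closed convex hull of the constant exposures with reproduction number at most one. It follows that no plan improves on a constant one if the contact matrix has no negative eigenvalue, or if infectivity within each group is high. For $\cR_0>1$ we also prove a converse: the classical threshold binds every time average \emph{only} if contacts are reciprocal, recovery rates are equal and no eigenvalue is negative. Where timing does pay, we find the exact optimum for reciprocal matrices with a single positive eigenvalue and equal recovery rates, and sharp bounds on the saving in general.

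The closest earlier results are static. Hill and Longini (2003) conjectured that the signs of the eigenvalues decide whether the reproduction number is convex or concave in coverage. Delmas et al. (2021) proved this for reciprocal matrices, the convex case going back to Cairns (1989). Convexity does not settle the dynamic question, because the growth rate under a varying policy can be lower than the average of the growth rates of its phases. Fluctuations in a diagonal coefficient, such as recovery, are known never to lower growth below that of the averaged system (Hutson et al., 2001), and Speidel et al. (2016) conjecture the same for fluctuating symmetric contact matrices. Prevention rescales entire rows of the contact matrix and belongs to neither class. Sheffield (2020) shows that alternating policies gain from a latent period, a mechanism which is absent here. Our main proof gives each group its own clock, the logarithm of the force of infection it faces, and compares groups at equal clock readings instead of equal dates.

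Section \ref{sec:sis} presents the epidemic model and the known facts we need. Section \ref{sec:mod} adds the economy and reduces the planner's problem to one about average exposure. Section \ref{sec:const} proves the main result and the optimality of constant prevention, while section \ref{sec:alt} proves the converse and finds optimal alternating plans. Section \ref{sec:comp} compares the costs of the two kinds of policy, and section \ref{sec:conc} concludes.

\section{The Baseline Multi-Group SIS Model}\label{sec:sis}

The population consists of $n$ groups of constant size. In group $i$ a share $I_i$ is infected and a share $S_i=1-I_i$ is susceptible. Infection passes from group $j$ to group $i$ at rate $\alpha_{ij}\ge0$, and the contact matrix $A=(\alpha_{ij})$ is nonzero and irreducible throughout. The rate of spontaneous recovery is $\delta_i>0$. Prevention $p_i(t)\in[0,1]$ and treatment $v_i(t)\in[0,\bar v]$, with $0\le\bar v<\infty$, enter the model of Lajmanovich and Yorke (1976) as follows:
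\begin{equation}\label{sis}
\dot I_i=(1-p_i)S_i\sum_j\alpha_{ij}I_j-\delta_i(1+v_i)I_i,\qquad I(0)\in(0,1)^n.
\end{equation}
We call $s_i=(1-p_i)S_i$ the \emph{exposure} of group $i$. Let $\gamma_i=\delta_i(1+\bar v)$ be the recovery rate under full treatment; when these rates are equal we write $\gamma$ for their common value. We denote by $D_q$ the diagonal matrix with diagonal $q$, by $\Gamma$ the diagonal matrix of the $\gamma_i$, and by $r(\cdot)$ the spectral radius. Inequalities between vectors are componentwise.

A \emph{schedule} is a measurable map $s:[0,\infty)\to[0,1]^n$. To each schedule we attach the linear system
\begin{equation}\label{lin}
\dot x=(D_{s(t)}A-\Gamma)x .
\end{equation}
Its transition matrices are nonnegative, so positive solutions stay positive and the usual comparison principle holds. If $s$ has period $T$, let $\bar s$ be its average and $\lambda(s)=T^{-1}\log r(\Phi)$ its growth rate, where $\Phi$ is the transition matrix over one period. We call a schedule \emph{eradicating} if it is periodic and $\lambda(s)<0$. This property survives uniformly small changes of $s$ with the same period.

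For a constant $q\ge0$, $\lambda(q)$ is the largest real eigenvalue of $D_qA-\Gamma$. It has the sign of $\cR(q)-1$ (van den Driessche and Watmough, 2002), where
\[
\cR(q)=r(\Gamma^{-1}D_qA).
\]
With equal recovery rates, $\lambda(q)=\gamma(\cR(q)-1)$. We put $\cR_0=\cR(\one)$, the reproduction number under full treatment and no prevention. The paper compares two sets:
\[
\cH=\{q\in\mathbb R^n_+:\cR(q)\le1\},\qquad
\cA=\text{closure of }\{\bar s: s\text{ is an eradicating schedule}\}.
\]
The first describes the classical threshold; note that we do not impose $q\le\one$ in its definition. The second describes what can be achieved with timing.

Contacts are \emph{reciprocal} if $\pi_i\alpha_{ij}=\pi_j\alpha_{ji}$ for some $\pi>0$. This holds when meetings are mutual, even if groups differ in size, susceptibility and infectiousness. In this case $B=D_\pi^{1/2}AD_\pi^{-1/2}$ is symmetric, and the substitution $x\mapsto D_\pi^{1/2}x$ replaces $A$ by $B=(b_{ij})$ in \eqref{lin} without changing $\lambda$ or $\cR$. Reciprocal contacts are \emph{assortative} if $B$ has no negative eigenvalue, as under proportionate mixing with extra contacts within groups. They are \emph{disassortative} if $B$ has exactly one positive eigenvalue, counting multiplicity, as in a model with two sexes that infect only each other.

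Three observations will be used repeatedly. First, if $q\in\cH$ then $\lambda((1-\eps)q)<0$ for $0<\eps<1$. Second, for every $\eps>0$ the norm of $e^{t(D_qA-\Gamma)}$ is at most a constant times $e^{(\lambda(q)+\eps)t}$. Multiplying such bounds controls any slow cycle through finitely many exposures (see Bena\"im et al., 2023, for exact limits). Third, with assortative contacts and equal recovery rates, $\gamma\cR(q)$ is the largest eigenvalue of the symmetric matrix $B^{1/2}D_qB^{1/2}$, which is linear in $q$. We thus have the following known facts.

\begin{proposition}\label{p:known}
(a) $\cH\cap[0,1]^n\subseteq\cA$. (b) A schedule that spends fractions $\theta_1,\dots,\theta_N$ of its period at $q^1,\dots,q^N\in[0,1]^n$ in turn is eradicating if $\sum_j\theta_j\lambda(q^j)<0$ and the period is long enough. (c) With assortative contacts and equal recovery rates, $\cH$ is closed and convex.
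\end{proposition}

\section{The Optimal Control Model}\label{sec:mod}

Only the healthy work, so output is $Y=\sum_iw_iS_i$. An income tax at rate $\tau$ pays for health policy, and the budget balances at each date:
\[
\tau Y=\sum_i(c_ip_iS_i+k_iv_iI_i),\qquad 0<c_i\le w_i,\quad k_i\ge0 .
\]
The restriction $c_i\le w_i$ says that protecting a worker costs no more than the worker produces. A \emph{plan} is a measurable path $(p,v)$ along which $\tau\le1$; since the model is deterministic, this includes the outcome of any feedback rule. Consumption is $(1-\tau)Y$, and its shortfall from potential output $\sum_iw_i$ is
\[
\ell=\sum_i(w_iI_i+c_ip_iS_i+k_iv_iI_i).
\]
We compare the least social cost over all plans with the cost of the cheapest constant coverage that meets the classical threshold:
\[
\cC^*=\inf_{(p,v)}\ \liminf_{T\to\infty}\frac1T\int_0^T\ell\,dt,\qquad
\cC^c=\min\{c\cdot(\one-q):q\in\cH\cap[0,1]^n\}.
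\]
For $n=1$ and $w=c=k=\bar v=1$, the technology and the budget are those of La Torre et al. (2019), but the objective is different. Their discounted loss is $I^2(1+p+v)^2/2$. It equals $\ell^2/2$ when $p=0$, but it attaches no cost to prevention at zero prevalence, which is the cost that we wish to measure.

We first bound $\cC^*$ from below. Take any plan and let $s$ be its exposure. Since $1-s_i=I_i+p_iS_i$ and $c_i\le w_i$, we have $\ell\ge c\cdot(\one-s)$. Moreover $\dot I\ge(D_sA-\Gamma)I$, so the solution of \eqref{lin} with $x(0)=I(0)$ satisfies $x\le I\le\one$. Choose $h$ with $e^{-\gamma_ih}<I_i(0)$ for all $i$. For any $T$, consider the periodic schedule that follows $s$ for a time $T$ and then equals zero for a time $h$. Its transition matrix maps the positive vector $I(0)$ strictly below itself, so this schedule is eradicating. Writing $c_*=\min_{a\in\cA}c\cdot(\one-a)$, we obtain
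\begin{equation}\label{finite}
\frac1{T+h}\int_0^Ts\,dt\in\cA\qquad\text{and hence}\qquad\int_0^T\ell\,dt\ge c_*T-h\,c\cdot\one .
\end{equation}
Thus $\cC^*\ge c_*$.

Conversely, let $s$ be an eradicating schedule. Replacing it by $(1-\eps)s+\eps\one$ with $\eps$ small, we may assume $s\ge\eps\one$. The planner begins with $p=\one$ and $v=0$. This is affordable because $c_i\le w_i$, and it makes $I$ as small as desired in finite time. From then on the planner sets $p=\one-s$ and $v_i=\bar v$. Now $\dot I\le(D_sA-\Gamma)I$, so $I$ stays uniformly small and tends to zero exponentially. The income left after prevention is at least $\eps\sum_ic_iS_i$, which covers the treatment bill $\bar v\sum_ik_iI_i$ if the first phase was long enough. The average loss converges to $c\cdot(\one-\bar s)$, and therefore $\cC^*\le c_*$. We have proved the following.

\begin{proposition}\label{p:red}
Under any plan, every limit point of the time average of exposure lies in $\cA$. For every initial state,
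\[
\cC^*=\min_{a\in\cA}c\cdot(\one-a)\le\cC^c .
\]
This value is approached by plans that eradicate the disease and, after an initial phase, use full treatment and periodic prevention.
\end{proposition}

Living with the disease is thus never cheaper in the long run than eradicating it. Treatment is used in full because its bill disappears with the patients, while prevention must be paid for permanently. Integrating \eqref{finite} against $\rho^2e^{-\rho T}$, and using the plans just constructed, also shows that $\cC^*$ is the limit of the discounted value $\inf\rho\int_0^\infty e^{-\rho t}\ell\,dt$ as the rate of time preference $\rho$ tends to zero. We say that \emph{constant prevention is optimal} if $\cC^*=\cC^c$, in which case the value is approached by plans that are constant after the initial phase.

\section{Constant Prevention}\label{sec:const}

In this section contacts are reciprocal and recovery rates are equal. We show that every linear bound on the constant exposures in $\cH$ also binds the average of every eradicating schedule. Fix a nonzero $\eta\in\mathbb R^n_+$ for which
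\[
m=\sup_{q\in\cH}\sum_i\eta_i^2q_i
\]
is finite. Our aim is to prove that $\sum_i\eta_i^2\bar s_i\le m$ whenever $s$ is eradicating.

The first step is a static inequality of the type found in Motzkin and Straus (1965) and Leinster and Meckes (2016). Given a vector $f>0$, put $q_i=\gamma f_i/(Bf)_i$. Then $D_qBf=\gamma f$, so $\cR(q)=1$. Moreover
\[
\frac{\eta_i^2q_i}{\gamma}-\big[2\eta_if_i-f_i(Bf)_i\big]=\frac{f_i}{(Bf)_i}\big(\eta_i-(Bf)_i\big)^2\ge0 .
\]
Summing over $i$ and using continuity, we get
\begin{equation}\label{static}
2\eta\cdot f-f^\top Bf\le m/\gamma\qquad\text{for all }f\ge0 .
\end{equation}

The second step builds suitable vectors $f$ out of the schedule. Let $x$ be a positive solution of \eqref{lin} with $B$ in place of $A$, and put $z=e^{\gamma t}x$ and $y=Bz$. Then $\dot z_i=s_iy_i$, so $y$ is positive and nondecreasing, and
\begin{equation}\label{renewal}
y_i(t)=y_i(0)+\sum_jb_{ij}\int_0^ts_j(t')y_j(t')\,dt' .
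\end{equation}
Fix a horizon $T$, and let $J=\{i:\eta_i>0\}$ and $Z=\sum_i\eta_i^2\int_0^Ts_i\,dt$. For $i\in J$ define the \emph{clock} of group $i$ by $\psi_i(t)=\log(y_i(t)/\eta_i)$, and for $u\in\mathbb R$ set
\[
f_i(u)=\eta_i\int_0^Ts_i(t)\,e^{\psi_i(t)-u}\,1_{\{\psi_i(t)\le u\}}\,dt .
\]
For $i\notin J$ set $f_i=0$. Thus, for $i\in J$, $e^uf_i(u)$ is the increase in $z_i$ up to the date at which the clock of group $i$ passes $u$, a date which differs across groups. Integrating over $u$ gives
\begin{equation}\label{first}
\int_{\mathbb R}\eta\cdot f(u)\,du=Z .
\end{equation}
For the quadratic term we use the identity $\int_{\max(\psi,\psi')}^\infty e^{\psi+\psi'-2u}du=\frac12e^{-|\psi-\psi'|}$, which yields
\[
\int_{\mathbb R}f^\top Bf\,du=\frac12\sum_{i,j\in J}b_{ij}\eta_i\eta_j\int_0^T\!\!\int_0^Ts_i(t)s_j(t')\,e^{-|\psi_i(t)-\psi_j(t')|}\,dt'\,dt .
\]
Because $B$ is symmetric, the regions $t'<t$ and $t'>t$ contribute equally to this sum. We keep the first region, drop the factor $\frac12$, and use
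\[
\eta_i\eta_j\,e^{-|\psi_i(t)-\psi_j(t')|}\le\eta_i\eta_j\,e^{\psi_j(t')-\psi_i(t)}=\eta_i^2\,\frac{y_j(t')}{y_i(t)} .
\]
Together with \eqref{renewal}, this gives
\begin{equation}\label{second}
\int_{\mathbb R}f^\top Bf\,du\le\sum_{i\in J}\eta_i^2\int_0^T\frac{s_i(t)}{y_i(t)}\Big[\sum_{j\in J}b_{ij}\int_0^ts_j(t')y_j(t')\,dt'\Big]dt\le Z .
\end{equation}

The third step combines these facts. By \eqref{first} and \eqref{second},
\[
Z\le\int_{\mathbb R}\big(2\eta\cdot f-f^\top Bf\big)\,du .
\]
Let $u_0=\min_{i\in J}\psi_i(0)$ and $u_1=\max_{i\in J}\psi_i(T)$. The integrand vanishes for $u<u_0$, and by \eqref{static} it is at most $m/\gamma$ on $[u_0,u_1]$. For $u\ge u_1$ we have $f(u)=e^{u_1-u}f(u_1)$. With $g=f(u_1)/2$, the integral over this last range equals $2(2\eta\cdot g-g^\top Bg)$, which is at most $2m/\gamma$. Hence, for every schedule and every horizon,
\begin{equation}\label{key}
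\sum_i\eta_i^2\int_0^Ts_i\,dt\le\frac m\gamma\,(u_1-u_0+2).
\end{equation}
If $s$ is eradicating, $x$ is bounded and so $u_1\le\gamma T+O(1)$. Dividing by $T$ and letting $T\to\infty$ gives $\sum_i\eta_i^2\bar s_i\le m$, as claimed.

Finally, suppose that $\bar s$ lay outside the closed convex hull of $\cH$. Some $\mu\in\mathbb R^n$ would then satisfy $\mu\cdot\bar s>\sup_{q\in\cH}\mu\cdot q\ge0$. Replace $\mu$ by its positive part. The left side does not fall, and the supremum is unchanged, because setting coordinates to zero keeps a point in $\cH$. The choice $\eta_i=\sqrt{\mu_i}$ now contradicts what we have just shown. This establishes our main result.

\begin{proposition}\label{p:hull}
If contacts are reciprocal and recovery rates are equal, then $\cA\subseteq\overline{\conv}\,\cH$. Hence, under any plan of prevention and treatment, every limit point of the time average of exposure lies in the closed convex hull of $\{q\ge0:\cR(q)\le1\}$.
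\end{proposition}

There are two cases in which this bound solves the planner's problem. If contacts are assortative, $\cH$ is its own closed convex hull by Proposition \ref{p:known}(c), and part (a) supplies the reverse inclusion. If instead $\alpha_{ii}\ge\gamma$ for all $i$, the inequality $\cR(q)\ge q_i\alpha_{ii}/\gamma$ shows that $\cH$ is a compact subset of $[0,1]^n$. Slow cycles through points of $(1-\eps)\cH$ then give $\conv\cH\subseteq\cA$, and a linear cost has the same minimum on $\conv\cH$ as on $\cH$. In view of Proposition \ref{p:red}, we obtain the following.

\begin{proposition}\label{p:const}
Let contacts be reciprocal and recovery rates equal. (a) If contacts are assortative, then $\cA=\cH\cap[0,1]^n$. (b) If $\alpha_{ii}\ge\gamma$ for every $i$, then $\cA=\conv\cH$. In both cases constant prevention is optimal, for any number of groups and all cost parameters allowed in section \ref{sec:mod}.
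\end{proposition}

These are global optimality statements, although the control problem is not convex. In case (a) the problem collapses to a static convex program. Case (b) needs no condition on the spectrum: any reciprocal contact pattern with some transmission inside each group falls under it once infectivity is high enough. In both cases the near-optimal plans have an asymptotically constant loss. By Jensen's inequality they remain near-optimal if $\ell$ is replaced by $\ell^2/2$, or by any increasing convex function of $\ell$.

The first assertion in \eqref{finite} used only $\dot I\ge(D_sA-\Gamma)I$ and $0<I\le\one$. Proposition \ref{p:hull} therefore also applies to SIR and SIRS models without latency or migration, with $s$ the vector of susceptible shares. Under the assumptions of case (a), no pattern of vaccination pulses, synchronized or staggered, can sustain average susceptible shares whose reproduction number exceeds one.

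Case (a) also amounts to a matrix inequality. If $B$ is symmetric, positive semidefinite and entrywise nonnegative, and $D_1,\dots,D_N$ are nonnegative diagonal matrices, then
\begin{equation}\label{GT}
r\big(e^{D_NB}\cdots e^{D_1B}\big)\ge\exp r\big((D_1+\dots+D_N)B\big).
\end{equation}
By continuity we may take $B>0$. Hold $D_s=D_j/d$ for a time $d$, for each $j$ in turn, with $d$ so large that $s\le\one$. This schedule is eradicating for $A=B$ whenever $e^{\gamma Nd}$ exceeds the left side of \eqref{GT}, and case (a) then gives $r(\sum_jD_jB)\le\gamma Nd$, which proves \eqref{GT}. For $N=2$ this is a known inequality of Golden--Thompson type (Cohen et al., 1982), whose extension to more than two arbitrary symmetric matrices is false (see Speidel et al., 2016).

\section{Time-Varying Prevention}\label{sec:alt}

We now show that each assumption of Proposition \ref{p:const}(a) is needed for its description of $\cA$. Let $A$ and the recovery rates be arbitrary, with $\cR_0>1$, and let $q=\one/\cR_0$. If some eradicating schedule has average $q$ and takes finitely many values in $(0,1)^n$, then multiplying it by a number slightly above one gives an eradicating schedule with $\bar s>q$. So suppose that there is no such schedule. We deduce the three assumptions in turn.

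The matrix $M=A/\cR_0-\Gamma$ has the simple eigenvalue $0$, and its other eigenvalues have negative real part. Let $\xi>0$ and $\zeta>0$ be right and left null vectors with $\zeta\cdot\xi=1$, and put $y=A\xi=\cR_0\Gamma\xi$. We apply a commutator test in the manner of Goh (1966). Fix $i\ne j$ and a small $\eps>0$, and let $e_i$ be the $i$th unit vector. Cycle through
\[
q+\eps e_i,\qquad q+\eps e_j,\qquad q-\eps e_i,\qquad q-\eps e_j,
\]
spending a short time $d$ at each. Write $X_i=D_{e_i}A$. By the Baker--Campbell--Hausdorff formula, the transition matrix is $e^{4dM_d}$, where
\[
M_d=M+d\,[M,W]+\frac{d\eps^2}4\,[X_j,X_i]+O(d^2)
\]
for a matrix $W$ that does not depend on $d$. Since $\zeta^\top[M,W]\xi=0$, first order perturbation of the simple eigenvalue gives the growth rate
\[
\lambda=\frac{d\eps^2}4\big(\zeta_j\alpha_{ji}y_i-\zeta_i\alpha_{ij}y_j\big)+O(d^2).
\]
Exchanging $i$ and $j$ reverses the sign of the leading term. As neither cycle is eradicating, this term vanishes. Contacts are therefore reciprocal, with $\pi_i=\zeta_i/y_i$.

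Next, reciprocity and $\zeta^\top M=0$ give, for every $j$,
\[
\pi_j(Ay)_j=\sum_i\pi_iy_i\alpha_{ij}=(\zeta^\top A)_j=\cR_0\gamma_j\pi_jy_j .
\]
Hence $My=0$, and $y$ is a multiple of $\xi$. Since $y=\cR_0\Gamma\xi$, the recovery rates are equal.

Lastly, suppose that $A$ has a negative eigenvalue, which we write as $\beta\gamma\cR_0$ with $\beta<0$. Let $g$ be a real eigenvector for it and $\omega_i=g_i/\xi_i$. For small $\eps>0$ define
\[
q_i^\pm=\frac1{\cR_0}\,\frac{1\pm\eps\omega_i}{1\pm\eps\beta\omega_i},\qquad\text{so that}\qquad
\frac{q_i^++q_i^-}2=\frac1{\cR_0}\,\frac{1-\eps^2\beta\omega_i^2}{1-\eps^2\beta^2\omega_i^2}.
\]
We have $D_{q^\pm}A(\xi\pm\eps g)=\gamma(\xi\pm\eps g)$, so $\cR(q^\pm)=1$. Because $\beta<0$, the vector $\Delta=(q^++q^-)/2-q$ is nonnegative and nonzero. The two exposures $q^\pm-\Delta$ lie in $(0,1)^n$ and average to $q$, and by irreducibility both have reproduction number strictly below one. Slow alternation between them is eradicating by Proposition \ref{p:known}(b), a contradiction. Combining this with Proposition \ref{p:const}(a) gives a complete characterization.

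\begin{proposition}\label{p:conv}
Let $\cR_0>1$. Every eradicating schedule satisfies $\cR(\bar s)\le1$ if and only if recovery rates are equal, contacts are reciprocal and $A$ has no negative eigenvalue. In every other case, some plan eradicates the disease with average prevention strictly below $1-1/\cR_0$ in every group.
\end{proposition}

The proof exhibits two ways in which timing can work. Unequal recovery rates or non-reciprocal contacts can be exploited by a fast rotation in the right order. A negative eigenvalue can be exploited by slow alternation.

With disassortative contacts and equal recovery rates, slow alternation is in fact all the planner needs. For a set $U$ of groups, let $\one_U$ be its indicator vector and $\cR_U=\cR(\one_U)$. This is the reproduction number under the \emph{campaign} that leaves $U$ unprotected and protects all other groups fully. For $x>0$ and any vector $g$ we have
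\[
(g^\top Bx)^2\ge(g^\top Bg)(x^\top Bx),
\]
since otherwise $B$ would be positive definite on a plane. Take for $g$ a unit eigenvector of the principal submatrix of $B$ on $U$ for its largest eigenvalue $\gamma\cR_U$, extended by zeros. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{lor}
\sum_{i\in U}(Bx)_i^2\ge(g^\top Bx)^2\ge\gamma\cR_U\,x^\top Bx ,
\end{equation}
and the outer inequality is trivial for $U=\emptyset$.

Any schedule can be written as $s(t)=\sum_U\theta_U(t)\one_U$, with probability weights $\theta_U=\prod_{i\in U}s_i\prod_{i\notin U}(1-s_i)$. Along a positive solution of \eqref{lin} with $B$ in place of $A$, inequality \eqref{lor} yields
\[
\frac{d}{dt}\,\frac12\log(x^\top Bx)=\frac{\sum_is_i(Bx)_i^2}{x^\top Bx}-\gamma\ge\gamma\Big(\sum_U\theta_U(t)\cR_U-1\Big).
\]
If $s$ is eradicating, $x$ is bounded, so the averaged weights satisfy $\sum_U\bar\theta_U\cR_U\le1$. Conversely, take any probability weights with this property and move a fraction $\eps$ of each to $U=\emptyset$. Since $\lambda(\one_U)=\gamma(\cR_U-1)$, a slow cycle through the campaigns with these weights is eradicating. This identifies $\cA$. The planner's problem becomes a linear program on a simplex cut by one half-space, and every vertex of such a set has at most two positive coordinates.

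\begin{proposition}\label{p:dis}
Let contacts be disassortative and recovery rates equal, and let $\Theta$ be the set of probability vectors $(\theta_U)$ with $\sum_U\theta_U\cR_U\le1$. Then
\[
\cA=\Big\{\sum_U\theta_U\one_U:\theta\in\Theta\Big\},\qquad
\cC^*=\min_{\theta\in\Theta}\sum_U\theta_U\sum_{i\notin U}c_i .
\]
Up to arbitrarily small adjustments, the optimum is reached by slowly alternating at most two campaigns.
\end{proposition}

Under assortative contacts it is the reproduction number of the average policy that cannot exceed one, while here it is the average of the campaigns' reproduction numbers. With two groups, contacts are always reciprocal; they are assortative if $\det A\ge0$ and disassortative if $\det A\le0$. Propositions \ref{p:const} and \ref{p:dis} therefore solve every two-group model with equal recovery rates.

\section{Constant vs Time-Varying Prevention}\label{sec:comp}

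It remains to bound what a planner can lose by ignoring timing. Recovery rates are now arbitrary. Let $L=2$ if contacts are reciprocal, and otherwise let $L\le n$ be the greatest length of a simple cycle in the directed graph of $A$. Given an eradicating schedule $s$, put $\bar p=\one-\bar s$ and $q_i=\max(0,1-L\bar p_i)$. We show that $q\in\cH$. The argument applies the arithmetic-geometric mean inequality to a sum of logarithms, a familiar device for bounding growth rates from below (see Hutson et al., 2001, and Mierczy\'nski, 2015, for related estimates).

Suppose that $\sigma=\lambda(q)>0$. Some irreducible diagonal block of $D_qA-\Gamma$, with index set $K$, has the eigenvalue $\sigma$ with positive right and left eigenvectors $\xi$ and $\zeta$. For $i,j\in K$ put $F_{ij}=\zeta_iq_i\alpha_{ij}\xi_j$. The $i$th row and the $i$th column of $F$ both sum to $(\gamma_i+\sigma)\zeta_i\xi_i>0$. Hence $q_i=1-L\bar p_i>0$ on $K$, and $F$ is a circulation, that is, a nonnegative combination of simple directed cycles, loops included. Under reciprocity we may take $\zeta_i=\pi_i\xi_i/q_i$. Then $F$ is symmetric, and cycles of length one and two suffice. In all cases, then, the cycles have length at most $L$.

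For a positive solution of \eqref{lin}, the function $V=\sum_{i\in K}\zeta_i\xi_i\log x_i$ satisfies
\[
\dot V\ge\sum_{i,j\in K}F_{ij}\,\frac{s_i}{q_i}\,\frac{x_j/\xi_j}{x_i/\xi_i}-\sum_{i\in K}\gamma_i\zeta_i\xi_i .
\]
Consider a cycle of unit weight through a set $Q$ of $l\le L$ groups. The ratios involving $x$ multiply to one around the cycle, so it contributes at least $l\,(\prod_Qs_i/\prod_Qq_i)^{1/l}$ to the first sum. Now $(\prod_Qs_i)^{1/l}\ge\prod_Qs_i\ge1-\sum_Q(1-s_i)$, and the time average of the last expression is
\[
1-\sum_Q\bar p_i\ \ge\ \frac1l\sum_Q(1-L\bar p_i)\ \ge\ \Big(\prod_Qq_i\Big)^{1/l}.
\]
The cycle thus contributes at least $l$ on average. Adding up the cycles, the average of $\dot V$ over each period is at least $\sum F_{ij}-\sum\gamma_i\zeta_i\xi_i=\sigma\,\zeta\cdot\xi>0$. This contradicts $x\to0$. Therefore $q\in\cH$ and $\cC^c\le c\cdot(\one-q)\le L\,c\cdot\bar p$, and Proposition \ref{p:red} gives $\cC^c\le L\,\cC^*$.

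To see that the factor is sharp, arrange $n\ge2$ groups with equal recovery rates on a ring. Each infects only the next, at rate $\gamma\cR_0$ with $\cR_0>1$, and $c_i=w_i=1/n$. Then $\cR(q)=\cR_0(\prod_iq_i)^{1/n}$. Since $\sum_i(1-q_i)\ge1-\prod_iq_i$, with equality when only one group is protected, $\cC^c=(1-\cR_0^{-n})/n$. On the other hand, the growth rate is $\gamma(\cR_0-1)$ without prevention and $-\gamma$ when one group is fully protected. Slow alternation between the two gives $\cC^*\le(1-\cR_0^{-1})/n$. The ratio $\cC^c/\cC^*$ therefore tends to $n$ as $\cR_0\downarrow1$, and for $n=2$ the ring is reciprocal.

\begin{proposition}\label{p:ratio}
For arbitrary recovery rates, $\cC^*\le\cC^c\le2\,\cC^*$ if contacts are reciprocal, and $\cC^*\le\cC^c\le n\,\cC^*$ in general. Neither factor can be lowered.
\end{proposition}

In particular $\cC^*>0$ exactly when $\cR_0>1$. If full treatment leaves the reproduction number above one, no choice of timing removes the permanent burden, and under reciprocal contacts none removes more than half of it.

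As an illustration, take two identical groups with $c_i=w_i=1/2$ and $\cR_0>1$, in which a share $\chi<1$ of contacts occurs within the group. Thus $\alpha_{11}=\alpha_{22}=\chi\gamma\cR_0$ and $\alpha_{12}=\alpha_{21}=(1-\chi)\gamma\cR_0$. For $\chi\ge1/2$, Proposition \ref{p:const}(a), convexity and symmetry give $\cC^*=\cC^c=1-1/\cR_0$. For $\chi<1/2$, $\cC^*$ comes from Proposition \ref{p:dis}. In this range $\cR$ is concave (Delmas et al., 2021), so the best constant policy protects one group first. Both costs equal $1-1/(2\chi\cR_0)$ if $\chi\cR_0\ge1$, and otherwise
\[
\cC^*=\frac{\cR_0-1}{2(1-\chi)\cR_0},\qquad
\cC^c=\frac12\Big(1-\frac{1-\chi\cR_0}{\chi\cR_0+(1-2\chi)\cR_0^2}\Big).
\]

\begin{table}[h!]
\centering
\begin{tabular}{|c|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{$\chi=0$} & \multicolumn{2}{c|}{$\chi=0.25$} & \multicolumn{2}{c|}{$\chi\ge0.5$}\\
\hline
$\cR_0$ & $\cC^c$ & $\cC^*$ & $\cC^c$ & $\cC^*$ & $\cC^c$ & $\cC^*$\\
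\hline
1.25 & 0.180 & \textbf{0.100} & 0.186 & \textbf{0.133} & 0.200 & 0.200\\
2 & 0.375 & \textbf{0.250} & 0.400 & \textbf{0.333} & 0.500 & 0.500\\
5 & 0.480 & \textbf{0.400} & 0.600 & 0.600 & 0.800 & 0.800\\
\hline
\end{tabular}
\caption{Long run average tax rate under the best constant policy and under the best timing. Bold entries mark a strict saving.}\label{tab}
\end{table}

Table \ref{tab} reports these costs, which are also average tax rates because potential output is one. The proportional saving is largest for a weakly infectious disease that spreads mainly between groups. It disappears once each group can sustain the disease by itself.

\section{Conclusion}\label{sec:conc}

When health policy is paid for by the healthy, and protecting a worker costs no more than the worker produces, the long run cost of an endemic disease is determined by the average exposures that are compatible with eradication. For $\cR_0>1$, the classical threshold describes these averages exactly when recovery rates are equal and contacts are reciprocal and assortative. With equal recovery rates we have solved the planner's problem, for any number of groups, under assortative contacts, under disassortative contacts, and under all reciprocal contacts with high infectivity within groups. In general, timing divides the cost by at most two under reciprocity and by at most $n$ without it.

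Outside the three solved classes we have bounds on the optimal cost but not its exact value. Our results also concern the long run average and the limit of vanishing discounting, so they do not identify the optimal transition at a fixed rate of time preference. Finally, the model has no latent period and no imported cases, and prevalence never reaches zero in finite time. Imported cases would limit how slowly campaigns can alternate, and finding the best frequency in their presence is a natural next question.

\section*{References}

\begin{enumerate}
\itemsep -0.1cm
\item Bena\"im, M., Lobry, C., Sari, T., Strickler, \'E. (2023). A note on the top Lyapunov exponent of linear cooperative systems, arXiv:2302.05874
\item Browne, C.J., Smith, R.J., Bourouiba, L. (2015). From regional pulse vaccination to global disease eradication: insights from a mathematical model of poliomyelitis, Journal of Mathematical Biology 71, 215--253
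\item Cairns, A.J.G. (1989). Epidemics in heterogeneous populations: aspects of optimal vaccination policies, IMA Journal of Mathematics Applied in Medicine and Biology 6, 137--159
\item Cohen, J.E., Friedland, S., Kato, T., Kelly, F.P. (1982). Eigenvalue inequalities for products of matrix exponentials, Linear Algebra and its Applications 45, 55--95
\item Delmas, J.-F., Dronnier, D., Zitt, P.-A. (2021). Effective reproduction number: convexity, invariance and cordons sanitaires, arXiv:2110.12693
\item Gersovitz, M., Hammer, J.S. (2004). The economical control of infectious diseases, Economic Journal 114, 1--27
\item Goh, B.S. (1966). Necessary conditions for singular extremals involving multiple control variables, SIAM Journal on Control 4, 716--731
\item Goldman, S.M., Lightwood, J. (2002). Cost optimization in the SIS model of infectious disease with treatment, Topics in Economic Analysis and Policy 2, Article 4
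\item Hill, A.N., Longini, I.M. (2003). The critical vaccination fraction for heterogeneous epidemic models, Mathematical Biosciences 181, 85--106
\item Hutson, V., Shen, W., Vickers, G.T. (2001). Estimates for the principal spectrum point for certain time-dependent parabolic operators, Proceedings of the American Mathematical Society 129, 1669--1679
\item La Torre, D., Malik, T., Marsiglio, S. (2019). Optimal control of prevention and treatment in a basic macroeconomic-epidemiological model, arXiv:1910.03383
\item Lajmanovich, A., Yorke, J.A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population, Mathematical Biosciences 28, 221--236
\item Leinster, T., Meckes, M.W. (2016). Maximizing diversity in biology and beyond, Entropy 18, 88
\item Mierczy\'nski, J. (2015). Lower estimates of top Lyapunov exponent for cooperative random systems of linear ODEs, Proceedings of the American Mathematical Society 143, 1127--1135
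\item Motzkin, T.S., Straus, E.G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an, Canadian Journal of Mathematics 17, 533--540
\item Sheffield, S. (2020). Best and worst policy control in low-prevalence SEIR, arXiv:2009.07792
\item Shulgin, B., Stone, L., Agur, Z. (1998). Pulse vaccination strategy in the SIR epidemic model, Bulletin of Mathematical Biology 60, 1123--1148
\item Speidel, L., Klemm, K., Egu\'iluz, V.M., Masuda, N. (2016). Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model, arXiv:1602.00859
\item van den Driessche, P., Watmough, J. (2002). Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission, Mathematical Biosciences 180, 29--48
\end{enumerate}

\end{document}
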